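# A Short Proof of the Uniform Rate for Functional Local Linear Regression with Ergodic Data and Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Baghli, Bouanani and Bouzebda (2025) stated that the functional local linear regression estimator, computed from stationary ergodic data with responses missing at random (MAR), converges uniformly and almost completely at the rate $h^s+\sqrt{\log d_n/(n\varphi(h))}$. We give a short, self-contained proof of this rate. It rests on the $2\times2$ normal equations and a single exponential estimate.

The printed hypotheses of their theorem contradict one another, so we use a repaired list. The small ball, design and MAR conditions are imposed given the past. The errors have a conditional exponential moment, or a sufficiently high polynomial one. Thin shells at the edge of the kernel window have small conditional probability. Two counterexamples with independent data show that neither of the last two requirements can be omitted. Under further conditions on the limiting design and the conditional variance, the same equations give asymptotic normality, with a corrected variance.

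**Keywords:** functional data analysis; local linear estimation; uniform almost complete convergence; bracketing; missing at random

**MSC:** 60F05; 60F15; 62G08

## 1. Introduction

Kernel regression on a functional covariate is governed by the probabilities of small balls; see the monograph [1]. Ref. [2] obtained uniform rates by combining these probabilities with Kolmogorov entropy. The local linear estimator considered here is due to [3]. Uniform rates for it appear in [4] and, for strongly mixing data, in [5], while ref. [6] treats local polynomials under dependence.

For ergodic functional data, ref. [7] analysed the local constant estimator by martingale methods. Missing responses were added in [8] and, in continuous time, in [9]. Ref. [10] studied local linear estimation of the conditional distribution function under ergodicity. Baghli, Bouanani and Bouzebda [11] combined local linear regression, ergodicity and missing responses. Their main result, Theorem 1 of [11], is the subject of this article.

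As in [3,5], the argument of [11] starts from the expression of the estimator as a ratio of double sums. It needs five conditional moment expansions, a separate study of the denominator, and a discretization of products of sums that branches into many terms. Its weights $\Delta_j$ also depend on the whole sample, so the summands treated there as martingale differences are not adapted. We make three simplifications.

1. We do not expand the inverse in the normal equations. Only single sums of adapted terms occur, and the bias is bounded pathwise.
2. We put the discretization error inside the variable to which the exponential estimate is applied. It then needs no probabilistic analysis of its own.
3. We center each sum at a nearby point of the net. The conditional expectations then need no discretization.

The proof of the rate uses no result from the literature beyond Markov's inequality. The techniques themselves are classical. Control of a local polynomial fit through its smallest eigenvalue is textbook material [12, Section 1.6], as is bracketing [13, Section 2.4]. The exponential product is that of martingale Bernstein inequalities [14], and its polynomial substitute for heavy tails follows an idea in [15].

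Our conclusion is exactly that of [11], with the same estimator, rate and mode of convergence. **Our hypotheses are not exactly the printed ones.** No process satisfies those, so the printed theorem is true only vacuously. Once they are made consistent, the conclusion is false without a shell condition and adequate moments. Section 3.3 lists the differences.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 concludes. The proofs are in Appendix A, and Appendix B recalls the martingale central limit theorem.

## 2. The MAR Model and the Estimator

Let $(X_i,Y_i,\varrho_i)_{i\ge1}$ be a stationary ergodic sequence in $\mathfrak F\times\mathbb R\times\{0,1\}$, where $(\mathfrak F,d)$ is a semi-metric space. The response $Y_i$ is observed exactly when $\varrho_i=1$. Put
$$
r(x)=\mathbb E(Y_1\mid X_1=x),\qquad p(x)=\mathbb P(\varrho_1=1\mid X_1=x),\qquad \varepsilon_i=Y_i-r(X_i).
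$$
Let $\beta$ and $\delta$ be real locating functions on $\mathfrak F^2$ with $|\delta|=d$. Given a kernel $K$ and a bandwidth $h=h_n$, write
$$
w_i(x)=\varrho_iK\big(\delta(x,X_i)/h\big),\qquad q_i(x)=\big(1,\ \beta(X_i,x)/h\big)^\top .
$$
The estimator $\widehat c_0(x)$ of $r(x)$ is the first component of the solution of
$$
\min_{(c_0,c_1)\in\mathbb R^2}\ \sum_{i=1}^n w_i(x)\big(Y_i-c_0-c_1\beta(X_i,x)\big)^2. \tag{1}
$$
Its value may be chosen arbitrarily when the solution is not unique.

## 3. Main Results for the Regression Operator

### 3.1. Uniform Almost Complete Convergence

We seek uniformity over a nonempty set $S\subset\mathfrak F$ with coverings
$$
S\subset\bigcup_{k=1}^{d_n}B(x_k,\iota_n),
$$
where the balls are closed and the centers depend on $n$. We take the centers in $S$, which costs at most a doubling of $\iota_n$.

We write $V_n=O_{a.co.}(v_n)$ if, for some constant $M$, we have $|V_n|\le Mv_n$ outside events whose probabilities are summable in $n$.

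### 3.2. Assumptions and Notation

Let $\mathcal F_i$ be generated by $(X_j,Y_j,\varrho_j)_{j\le i}$, and let $\mathcal G_{i-1}$ be generated by $\mathcal F_{i-1}$ and $X_i$. Set
$$
\mathbb E_{i-1}=\mathbb E(\,\cdot\mid\mathcal F_{i-1}),\qquad F_{i,x}(u)=\mathbb P\big(d(x,X_i)\le u\mid\mathcal F_{i-1}\big),\qquad I_i(x)=\mathbf 1_{B(x,h)}(X_i).
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. The conditions below are required almost surely, for each $i\ge1$ and $x\in S$, for small $u>0$ and for large $n$. Their constants and $o(\cdot)$ terms are deterministic and uniform in $i$ and $x$.

**(H.1)** There is a positive differentiable function $\varphi$ with $\varphi'(u)\le C$ and
$$c\varphi(u)\le\mathbb P(X_1\in B(x,u))\le C\varphi(u).$$
We write
$$
a_n=\sqrt{\frac{\log d_n}{n\varphi(h)}}.
$$

**(H.2)** There are deterministic functions $\varphi_i$ with $c\varphi_i(u)\le F_{i,x}(u)\le C\varphi_i(u)$.

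**(H.3)** We have $\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0$ and $\mathbb P(\varrho_i=1\mid\mathcal G_{i-1},Y_i)=p(X_i)$. In addition, one of the following holds:

- (a) $\mathbb E(e^{c|\varepsilon_i|}\mid\mathcal G_{i-1})\le C$;
- (b) $\mathbb E(|\varepsilon_i|^\gamma\mid\mathcal G_{i-1})\le C$ for some $\gamma>2$ with $\sum_n na_n^\gamma<\infty$.

**(H.4)** For $x'\in S$ and $z\in\mathfrak F$, we have $|\beta(z,x)-\beta(z,x')|\le Cd(x,x')$. Moreover,
$$\sup_{z\in B(x,u)}|\beta(z,x)-\delta(x,z)|=o(u)\qquad(u\to0).$$

**(H.5)** For some $s>0$ and all $z\in B(x,h)$, we have $|r(z)-r(x)|\le Cd(x,z)^s$. Moreover, $p(x)\ge c$ and $\sup_{z\in B(x,h)}|p(z)-p(x)|=o(1)$.

**(H.6)** The kernel $K$ is Lipschitz and strictly positive on $[-1,1]$, and zero elsewhere.

**(H.7)** We have $\iota_n=O(\log n/n)$ and, for some $\rho>1$,
$$
\frac{(\log n)^2}{n\varphi(h)}<\log d_n<\frac{n\varphi(h)}{\log n},\qquad \sum_nd_n^{1-\rho}<\infty .
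$$

**(H.8)** We have $h\to0$ and
$$
\mathbb E_{i-1}\big[\delta(x,X_i)^2I_i(x)\big]\ge ch^2\varphi(h),
$$
$$
h\,\mathbb E_{i-1}\big[\beta(X_i,x)I_i(x)\big]=o\Big(\mathbb E_{i-1}\big[\beta(X_i,x)^2I_i(x)\big]\Big).
$$

**(S)** (Shell condition.) $F_{i,x}(h+\iota_n)-F_{i,x}(h-\iota_n)\le Ca_n\varphi(h)$.

### 3.3. Comments on the Conditions

Our numbering follows [11]. The differences are of four kinds.

*A contradictory clause is removed.* Condition (H.8-ii) of [11] requires
$$
\frac1{n^2\varphi(h)^2}\sum_{\substack{l,j\le n\\ l\ne j}}\varphi_l(h)\varphi_j(h)\longrightarrow0. \tag{2}
$$
Taking expectations in (H.2) and using (H.1) gives $c\varphi\le\varphi_i\le C\varphi$. The left side of (2) is therefore at least $c^2(1-1/n)$, and (2) never holds.

*Unused clauses are removed.* These are (H.2-ii) and (H.4-i) of [11], the condition $K'<0$, and the polynomial decay of $h$. The condition $\log n/(n\varphi(h))\to0$ follows from (H.7).

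*Conventions are made explicit.* The proof in [11] uses the MAR property given the past, the adaptedness of $\varrho_i$, and uniformity in $x$. We have stated all three.

The first half of (H.8-i) in [11] involves a function $\phi(zh,h)$ whose orientation is not used consistently there. We take $-\phi(zh,h)=\mathbb P(zh\le\delta(x,X_i)\le h\mid\mathcal F_{i-1})$. With $t_i=\delta(x,X_i)/h$, Fubini's theorem turns the printed condition into
$$
\mathbb E_{i-1}\big[(t_i^2K(t_i)-K(-1))I_i(x)\big]\ge c\varphi(h).
$$
We keep only its weaker consequence, the first inequality in (H.8). A second moment bound of this kind is what [11] needs for its inequality (A8).

*Two conditions are strengthened.* First, [11] assumes $\mathbb E(|Y_i|^\gamma\mid X_i)\le C$ for some $\gamma$, which is insufficient by Proposition 2. The proof there uses the bound for every $\gamma$. With one constant for all $\gamma$, this forces $|Y_i|\le1$, a special case of (H.3-a). Option (H.3-b) is a valid version with a single moment.

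Second, we add (S). The kernel jumps at $\pm1$, so a small move of $x$ can change a weight by a fixed amount. The terms $B_{12}$ and $B_{13}$ of [11] measure this effect, but their means are not estimated there. Condition (S) holds if the derivative bound in (H.1) is satisfied by the functions $F_{i,x}$ themselves, because $\iota_n\le Ca_n\varphi(h)$ by (A2) below. Proposition 1 shows that a bound on $\varphi'$ alone is insufficient.

We can now state the main result.

**Theorem 1.** *Under (H.1)–(H.8) and (S),*
$$
\sup_{x\in S}|\widehat c_0(x)-r(x)|=O(h^s)+O_{a.co.}\left(\sqrt{\frac{\log d_n}{n\varphi(h)}}\right).
$$

To prove it, we suppress $x$ in $w_i$ and $q_i$ and define
$$
A(x)=\frac{\sum_{i=1}^n w_iq_iq_i^\top}{n\varphi(h)},\qquad
N(x)=\frac{\sum_{i=1}^n w_iq_i\varepsilon_i}{n\varphi(h)},\qquad
R(x)=\frac{\sum_{i=1}^n w_iq_i\,(r(X_i)-r(x))}{n\varphi(h)}.
$$
Let $e_1=(1,0)^\top$, and substitute $Y_i=r(x)\,q_i^\top e_1+(r(X_i)-r(x))+\varepsilon_i$ in the normal equations of (1). Whenever $A(x)$ is invertible, this gives
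$$
\widehat c_0(x)-r(x)=e_1^\top A(x)^{-1}\big(R(x)+N(x)\big). \tag{3}
$$
Each entry of $A(x)$ and $N(x)$ has the form $(n\varphi(h))^{-1}\sum_ig_x(X_i)\xi_i$, where
$$
g_x(z)=K\Big(\frac{\delta(x,z)}h\Big)\Big(\frac{\beta(z,x)}h\Big)^j,\quad j\in\{0,1,2\},\qquad (\xi_i)=(\varrho_i)\ \text{ or }\ (\varrho_i\varepsilon_i). \tag{4}
$$
Two lemmas control the right side of (3).

**Lemma 1.** *Under (H.1)–(H.8) and (S), for each choice in (4),*
$$
\max_{k\le d_n}\ \sup_{x\in S\cap B(x_k,\iota_n)}\ \frac1{n\varphi(h)}\left|\sum_{i=1}^n\Big(g_x(X_i)\xi_i-\mathbb E_{i-1}\big[g_{x_k}(X_i)\xi_i\big]\Big)\right|=O_{a.co.}(a_n).
$$

**Lemma 2.** *Under (H.1)–(H.8), for large $n$ and each $x\in S$, the eigenvalues of*
$$
\bar A(x)=\frac1{n\varphi(h)}\sum_{i=1}^n\mathbb E_{i-1}\big[w_iq_iq_i^\top\big]
$$
*lie almost surely in a fixed interval $[c,C]$.*

### 3.4. Asymptotic Normality

Identity (3) also gives the limit law at a fixed $x\in S$. We need two further conditions.

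**(B.1)** There is a probability measure $\chi$ on $[-1,1]$ such that, for every continuous $f$,
$$
\frac1{n\varphi(h)}\sum_{i=1}^n\mathbb E_{i-1}\big[f(\delta(x,X_i)/h)I_i(x)\big]\xrightarrow{\ \mathbb P\ }\int f\,d\chi .
$$

**(B.2)** We have $\mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=\sigma^2(X_i)$, with $\sigma^2$ continuous at $x$.

Condition (B.1) is an averaged form of the limit defining $\chi_x$ in [11]. It also fixes the normalization of $\varphi$, which (H.1) leaves free. Put $\mu_j=\int t^jK(t)\,d\chi(t)$.

**Theorem 2.** *Under (H.1)–(H.8), (B.1) and (B.2), the matrix $A(x)$ is invertible with probability tending to one. The bias $B_n(x)=e_1^\top A(x)^{-1}R(x)$ is $O_{\mathbb P}(h^s)$, and*
$$
\sqrt{n\varphi(h)}\,\big(\widehat c_0(x)-r(x)-B_n(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,V(x)),
$$
*where*
$$
V(x)=\frac{\sigma^2(x)}{p(x)}\int\left(\frac{\mu_2-\mu_1t}{\mu_0\mu_2-\mu_1^2}\right)^2K(t)^2\,d\chi(t).
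$$
*If $n\varphi(h)h^{2s}\to0$, the term $B_n(x)$ may be omitted.*

**Remark 1.** Let $M_l=\int K^l\,d\chi$. If $\mu_1=0$, then $V(x)=\sigma^2(x)M_2/(p(x)M_1^2)$. Theorem 2 of [11] has $p(x)$ in the numerator. It belongs in the denominator, as it does for the local constant estimator [9].

## 4. Counterexamples

Both examples have independent, identically distributed observations and no missing responses. They also satisfy the clauses listed as unused in Section 3.3.

**Proposition 1.** *There is a model satisfying (H.1)–(H.8), with $|Y_i|=1$ and $r=0$, in which $\sup_{x\in S}|\widehat c_0(x)|>1/7$ with probability tending to one.*

Thus even uniform consistency can fail without (S).

**Proposition 2.** *For every $\gamma\ge1$, there is a model with $r=0$ and $\mathbb E(|Y_i|^\gamma\mid\mathcal G_{i-1})\le C$ that satisfies all assumptions of Theorem 1 except the alternative (a)/(b) in (H.3), and in which $\sum_n\mathbb P(|\widehat c_0(x)|>1)=\infty$ for some $x\in S$.*

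## 5. Concluding Remarks

The uniform rate follows from one deviation bound and the positivity of a $2\times2$ matrix. Dependence enters only through the one-step conditional assumptions, and the ergodic theorem is never used. These assumptions, like (H.2) in [11], do not follow from ergodicity. The counterexamples show that the shell and moment conditions cannot be deleted. We do not claim that their present forms are the weakest possible.

## Appendix A

Throughout, $n$ is large. We first record three consequences of the assumptions. As noted after (2), conditions (H.1) and (H.2) give
$$
c\varphi(u)\le F_{i,x}(u)\le C\varphi(u). \tag{A1}
$$

For a fixed $x\in S$, (H.8) gives $c\varphi(h_n)\le\mathbb P(0<d(x,X_1)\le h_n)\to0$. Letting $m\to\infty$ in $\varphi(h_n)\le\varphi(h_m)+Ch_n$ yields $\varphi(h)\le Ch$. By (H.7), $\log n/(n\varphi(h))<a_n<(\log n)^{-1/2}$. Hence
$$
a_n\to0,\qquad n\varphi(h)\to\infty,\qquad \iota_n\le Ca_n\varphi(h)\le Ca_nh,\qquad \varphi(h+\iota_n)\le2\varphi(h), \tag{A2}
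$$
where the last bound uses $\varphi'\le C$.

Finally, letting $u\downarrow d(x,z)$ in (H.4) gives
$$
|\beta(z,x)-\delta(x,z)|\le\tfrac12|\delta(x,z)|\qquad(x\in S,\ z\in B(x,h)). \tag{A3}
$$
On this ball, $\beta$ and $\delta$ therefore have the same sign and are within a factor of two of each other. In particular, $|g_x|\le C\mathbf 1_{B(x,h)}$.

**Proof of Lemma 1.** *The bracket.* Let $x\in S\cap B(x_k,\iota_n)$. We claim that
$$
|g_x(z)-g_{x_k}(z)|\le G_k(z):=Ca_n\mathbf 1\{d(x_k,z)\le h\}+C\,\mathbf 1\{h-\iota_n<d(x_k,z)\le h+\iota_n\}. \tag{A4}
$$
If $z$ lies in neither $B(x,h)$ nor $B(x_k,h)$, the left side vanishes. If it lies in exactly one, the second indicator equals one.

Suppose that $z$ lies in both. If $\delta(x,z)$ and $\delta(x_k,z)$ have opposite signs, then (A3) and (H.4) bound their difference by $2|\beta(z,x)-\beta(z,x_k)|\le C\iota_n$. Otherwise the triangle inequality bounds it by $\iota_n$. Since $(t,b)\mapsto K(t)b^j$ is Lipschitz on $[-1,1]\times[-2,2]$, the left side of (A4) is at most $C\iota_n/h\le Ca_n$. This proves the claim.

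Fix $k$ and a sign $\pm$, and define the $\mathcal F_i$-measurable variables
$$
U_i=\pm g_{x_k}(X_i)\xi_i+G_k(X_i)|\xi_i|.
$$
By (H.3), (A1) and (S), we have $\mathbb E_{i-1}[G_k(X_i)|\xi_i|]\le Ca_n\varphi(h)$. Thus (A4) gives, simultaneously for all $x\in S\cap B(x_k,\iota_n)$,
$$
\pm\sum_{i=1}^n\Big(g_x(X_i)\xi_i-\mathbb E_{i-1}[g_{x_k}(X_i)\xi_i]\Big)\le\sum_{i=1}^n(U_i-\mathbb E_{i-1}U_i)+Cn\varphi(h)a_n. \tag{A5}
$$

*The exponential estimate.* We have $|U_i|\le C|\xi_i|\,\mathbf 1\{d(x_k,X_i)\le h+\iota_n\}$. By (A1) and (A2), this indicator has conditional mean at most $C\varphi(h)$.

Assume (H.3-a) and put $Z_i=e^{a_nU_i}$. Use $e^t\le1+t+t^2e^{|t|}$ and $a_n\to0$, and condition first on $\mathcal G_{i-1}$. For a constant $C_0$, this yields
$$
\mathbb E_{i-1}Z_i\le1+a_n\mathbb E_{i-1}U_i+C_0a_n^2\varphi(h)\le\exp\big(a_n\mathbb E_{i-1}U_i+C_0a_n^2\varphi(h)\big). \tag{A6}
$$
By successive conditioning, the positive variable
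$$
\Pi=\prod_{i=1}^nZ_i\,e^{-a_n\mathbb E_{i-1}U_i}
$$
has mean at most $\exp(C_0n\varphi(h)a_n^2)=d_n^{C_0}$. Markov's inequality shows that $\Pi\le d_n^{C_0+\rho}$ for all $k$ and both signs, outside an event of probability at most $2d_n^{1-\rho}$. These probabilities are summable by (H.7). Taking logarithms gives
$$
\sum_{i=1}^n(U_i-\mathbb E_{i-1}U_i)\le\frac{(C_0+\rho)\log d_n}{a_n}=(C_0+\rho)\,n\varphi(h)a_n. \tag{A7}
$$
Together with (A5), this proves the lemma under (H.3-a).

Under (H.3-b), take instead $Z_i=1+a_nU_i+a_n^2U_i^2>0$. Then (A6) follows from the conditional second moment bound, and $Z_i\ge e^{a_nU_i}$ whenever $|a_nU_i|\le1$. Hence (A7) remains valid once we also discard the event $\{\max_{i\le n}|\xi_i|>c/a_n\}$. This event does not depend on $k$, and its probability is at most $Cna_n^\gamma$, which is summable. ∎

**Proof of Lemma 2.** Put $m_j=\mathbb E_{i-1}[(\beta(X_i,x)/h)^jI_i(x)]$. By (A1), (A3) and (H.8), both $m_0$ and $m_2$ lie in $[c\varphi(h),C\varphi(h)]$, while $m_1=o(\varphi(h))$. For every unit vector $v=(v_0,v_1)^\top$, it follows that
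$$
\mathbb E_{i-1}\big[(v^\top q_i)^2I_i(x)\big]=v_0^2m_0+2v_0v_1m_1+v_1^2m_2\in[c\varphi(h),C\varphi(h)].
$$
By (H.3), (H.5) and (H.6), $\mathbb E(w_i\mid\mathcal G_{i-1})=p(X_i)K(\delta(x,X_i)/h)$ lies between $cI_i(x)$ and $CI_i(x)$. Summing over $i$ gives $c\le v^\top\bar A(x)v\le C$. ∎

**Proof of Theorem 1.** By (H.3),
$$\mathbb E(\varrho_i\varepsilon_i\mid\mathcal G_{i-1})=p(X_i)\,\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,$$
so the centering in Lemma 1 vanishes for the entries of $N$. Outside events of summable probability, we therefore have
$$
\|A(x)-\bar A(x_k)\|+\|N(x)\|\le Ca_n\qquad\text{for all }k\text{ and all }x\in S\cap B(x_k,\iota_n).
$$
Since $a_n\to0$, Lemma 2 then gives $\|A(x)\|\le C$ and $\|A(x)^{-1}\|\le C$ on all of $S$. The weights are nonnegative, so (H.5) and (A3) give $\|R(x)\|\le Ch^s\,e_1^\top A(x)e_1\le Ch^s$. Now (3) yields
$$\sup_{x\in S}|\widehat c_0(x)-r(x)|\le C(h^s+a_n).\qquad∎$$

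The proof of the main theorem is complete. The remaining proofs concern the limit law and the counterexamples.

**Proof of Theorem 2.** For $l=1,2$, let
$$
\Gamma_l=\int K(t)^l\begin{pmatrix}1&t\\t&t^2\end{pmatrix}d\chi(t).
$$
Uniformly on $B(x,h)$, we have $\beta/h=\delta/h+o(1)$, $p=p(x)+o(1)$ and $\sigma^2=\sigma^2(x)+o(1)$. Hence (A1) and (B.1) give $\bar A(x)\to p(x)\Gamma_1$ in probability, and $\Gamma_1$ is invertible by Lemma 2.

Each entry of $A(x)-\bar A(x)$ is a sum of martingale differences, with variance at most $C/(n\varphi(h))$. So $A(x)\to p(x)\Gamma_1$ in probability. The bound $\|R(x)\|\le Ch^se_1^\top A(x)e_1$ then gives $B_n(x)=O_{\mathbb P}(h^s)$.

For $v\in\mathbb R^2$, the variables $\zeta_{ni}=(n\varphi(h))^{-1/2}w_i\varepsilon_i\,v^\top q_i$ are martingale differences. Since $\mathbb E(\varrho_i\varepsilon_i^2\mid\mathcal G_{i-1})=p(X_i)\sigma^2(X_i)$, we obtain
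$$
\sum_{i=1}^n\mathbb E_{i-1}\zeta_{ni}^2\xrightarrow{\ \mathbb P\ }p(x)\sigma^2(x)\,v^\top\Gamma_2v,\qquad \sum_{i=1}^n\mathbb E|\zeta_{ni}|^\gamma\le C(n\varphi(h))^{1-\gamma/2}\to0,
$$
where we take $\gamma=3$ under (H.3-a). The second bound implies the Lindeberg condition. Theorem A1 and the Cramér–Wold device give
$$\sqrt{n\varphi(h)}\,N(x)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,p(x)\sigma^2(x)\Gamma_2\big).$$
By (3) and Slutsky's lemma, the asserted limit holds with variance $\sigma^2(x)p(x)^{-1}e_1^\top\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}e_1$. This equals $V(x)$, because $e_1^\top\Gamma_1^{-1}=(\mu_2,-\mu_1)/(\mu_0\mu_2-\mu_1^2)$. ∎

**Proof of Proposition 1.** We construct a space in which a tiny move of the center removes any chosen sample points from the boundary of a ball.

*The metric.* Order $\mathcal C=\{0,1\}^{\mathbb N}$ lexicographically. Let $d_0(x,z)=2^{-m}$, where $m$ is the length of the longest common prefix of $x$ and $z$. List the finite unions of cylinders as $D_1,D_2,\dots$, each infinitely often. By inserting empty sets, we may assume that $D_\ell$ depends only on the first $\ell$ digits.

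If the first digit $1$ of $x$ is in position $\ell$, put $\eta(x,z)=2^{-\ell}\mathbf 1_{D_\ell}(z)$. For the zero sequence, put $\eta(0,z)=0$. The function $\eta$ is $1$-Lipschitz for $d_0$ in each argument. Indeed, a change after digit $m$ leaves $\eta$ unchanged if $\ell\le m$, and otherwise both values lie in $[0,2^{-m}]$. Define
$$
d(x,z)=d_0(x,z)\big(1+\eta(\min(x,z),\max(x,z))\big),
$$
so that $d_0\le d\le2d_0$.

Any three distinct points can be labeled so that $2d_0(x,x')\le d_0(x,z)=d_0(x',z)$. Then $z$ lies on the same side of $x$ and $x'$, and
$$
|d(x,z)-d(x',z)|\le d_0(x,x')\le d(x,x')\le d_0(x,z)\le d(x,z).
$$
These inequalities imply all three triangle inequalities, so $d$ is a metric.

*The model.* Take $S=\mathfrak F=\mathcal C\times\{-1,1\}$, with $d$ ignoring the second coordinate $\tau$. Put $\delta(x,z)=\beta(z,x)=\tau(z)d(x,z)$. Let the $X_i$ be independent and uniform, and let the $Y_i$ be independent fair signs, independent of the $X_i$. Take $\varrho_i=1$ and $K(t)=2-t$ on $[-1,1]$. Let $h$ be the power of two in $(n^{-1/2}/2,\,n^{-1/2}]$.

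Conditions (H.1) and (H.2) hold with $\varphi_i(u)=\varphi(u)=u$, and (H.3)–(H.6) are immediate. Cylinders of length $\lceil\log_2n\rceil$ give (H.7). For (H.8), the mean of $\beta$ on a ball vanishes by the symmetry of $\tau$. Also, the set $\{d_0(x,\cdot)=h/2\}$ has probability $h/4$, and $h/2\le d(x,\cdot)\le h$ on it.

*The failure.* For each $m\ge0$, the variable $t_i=\delta(0,X_i)/h$ takes each of the values $\pm2^{-m}$ with probability $2^{-m-2}h$. By Chebyshev's inequality, in probability,
$$
A(0)\to\begin{pmatrix}2&-4/7\\-4/7&8/7\end{pmatrix},\qquad N(0)\to0,\qquad\frac{|J|}{nh}\to\frac18,
$$
where $J=\{i\le n:t_i=1,\ Y_i=-1\}$. Deleting the observations in $J$ subtracts $|J|/(nh)$ from each entry of $A(0)$ and adds it to each entry of $N(0)$. The estimate at $0$ computed without them therefore converges in probability to
$$
e_1^\top\left[\frac1{56}\begin{pmatrix}105&-39\\-39&57\end{pmatrix}\right]^{-1}\begin{pmatrix}1/8\\1/8\end{pmatrix}=\frac{14}{93}>\frac17 .
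$$

Almost surely, the $\mathcal C$-coordinates of $X_1,\dots,X_n$ are distinct and nonzero. Choose $\ell$ beyond the first digit $1$ of each of them, such that $D_\ell$ contains exactly those indexed by $J$. Let $x$ have its only digit $1$ in position $\ell$. Then $d(x,X_i)=d(0,X_i)$ for $i\notin J$, while $d(x,X_i)>h$ for $i\in J$. Thus $\widehat c_0(x)$ is exactly the estimate just computed. ∎

**Proof of Proposition 2.** Take $\mathfrak F=\mathbb R$, $S=[-1,1]$, $\delta(x,z)=\beta(z,x)=z-x$, $\varrho_i=1$, and $K(t)=2-t$ on $[-1,1]$. Let the $X_i$ be uniform on $[-2,2]$. Let the $Y_i$ be symmetric with $\mathbb P(|Y_i|>t)=t^{-\gamma-1}$ for $t\ge1$, all variables being independent. Choose $\varphi_i(u)=\varphi(u)=u$, $d_n=n$, $\iota_n=2/n$ and $nh=n^{1/(\gamma+1)}$. The stated assumptions hold, since the density of $X_i$ is constant near $S$ and $nh$ is a positive power of $n$.

With probability tending to one, the interval $[-h,h]$ contains between $2$ and $nh$ of the $X_i$. On this event, $\widehat c_0(0)=\sum_iW_iY_i$, where the weights depend only on the $X_i$, sum to one, and vanish outside the window. Hence some $|W_i|\ge1/(nh)$. Given the $X_i$, independence and symmetry show that $|\widehat c_0(0)|>1$ with probability at least
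$$\tfrac12\,\mathbb P(|Y_1|>nh)=\frac1{2n}.$$
The series therefore diverges. ∎

## Appendix B

The following result is used only for Theorem 2.

**Theorem A1** ([16], Corollary 3.1). *For each $n$, let $(\zeta_{ni})_{i\le n}$ be square-integrable martingale differences with respect to a fixed filtration $(\mathcal F_i)$. Suppose that, for a constant $v\ge0$ and every $\eta>0$,*
$$
\sum_{i=1}^n\mathbb E_{i-1}\zeta_{ni}^2\xrightarrow{\ \mathbb P\ }v,\qquad\sum_{i=1}^n\mathbb E_{i-1}\big[\zeta_{ni}^2\mathbf 1\{|\zeta_{ni}|>\eta\}\big]\xrightarrow{\ \mathbb P\ }0.
$$
*Then $\sum_{i=1}^n\zeta_{ni}$ converges in distribution to $\mathcal N(0,v)$.*
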